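# What Is a Soft Label Worth? The Sample–Memory Tradeoff for Distilling Margin Halfspaces from a Class-Conditional Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear student can learn a $\gamma$-margin halfspace to error $\epsilon$ from $O(1/(\gamma^2\epsilon^2))$ noisy teacher labels. Kontonis et al. asked whether the statistical limit $1/(\gamma^2\epsilon)$ can be reached. This paper shows how the answer depends on the teacher's confidence and the learner's memory.

The setting is binary classification in dimension at most $\gamma^{-2}$. The teacher's output is arbitrary, but its law is known, depends only on the true class, and has constant advantage. For every such teacher we define an explicit *worth* $\Psi(\epsilon,R)\le 1$ and prove that, with $\gamma^{-4}R$ bits of memory, the sample complexity is $1/(\gamma^2\epsilon\,\Psi(\epsilon,R))$. The bounds match up to arbitrarily small powers of $1/\gamma$ in samples and memory, for $\gamma^{O(1)}\le\epsilon\le 1/100$ and at most $\sqrt{\log(1/\gamma)}$ passes. The lower bound is unconditional and allows unlimited running time.

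A simple one-pass iteration attains the rate for $R=1$ while storing only its weights, and efficient statistical query algorithms cannot improve on it by a polynomial factor. Thus soft labels, which give essentially no statistical advantage in this model, can save a bounded learner a factor of nearly $1/\epsilon$ in examples.

## 1 Introduction

In distillation with unlabeled examples, a teacher annotates a pool of data once and a compact student is trained on the result. Each annotation usually includes a confidence as well as a label, and both can be misleading. Teacher inference is expensive, so one wants to know how many annotations the student needs.

Kontonis et al. [1] introduced Student-Label Mixing (SLaM), which puts the teacher's estimated accuracy into the student's loss. For $\gamma$-margin halfspaces they proved that $O(1/(\gamma^2\epsilon^2))$ examples suffice, and they left open whether $1/(\gamma^2\epsilon)$ is attainable. Their bound depends only on the teacher's worst accuracy, so it does not measure what the confidences contribute.

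The following calculation suggests the right measure. Suppose the student is wrong with prior odds $\epsilon$, and the teacher's output favors the other class by a likelihood ratio $\Lambda$. The odds of a mistake become $u=\epsilon\Lambda$. We show that this output is worth $\min(1,u)$ clean labels to a learner with little memory. It is worth a whole clean label once the learner has about $\gamma^{-4}/u$ bits.

The results concern binary teachers whose output depends only on the true class (Definition 3.1). The lower bounds assume $\gamma^{O(1)}\le\epsilon\le1/100$ and lose arbitrarily small powers of $1/\gamma$.

1. **A faster iteration.** A one-pass, perceptron-type method needs $O(1/(\gamma^2\epsilon\,\Psi(\epsilon,1)))$ examples. Depending on the teacher, this gives every exponent of $1/\epsilon$ between 1 and 2.
2. **An algorithm for each larger memory size.** In dimension at most $\gamma^{-2}$, a learner with $\widetilde O(\gamma^{-4}R)$ bits needs $\widetilde O(1/(\gamma^2\epsilon\,\Psi(\epsilon,R)))$ examples.
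3. **Matching lower bounds for every teacher.** No learner with at most $\sqrt{\log(1/\gamma)}$ passes does better, whatever its running time or output class. Efficient statistical query (SQ) algorithms cannot beat the first rate, whatever their memory.

## 2 Related Work

**Knowledge Distillation.** Soft labels have been explained as privileged information [2] and as a way to reduce variance [3]. The benefit found here is computational. Our teacher model is the conditional independence assumption of co-training [4]. The quantity $\epsilon\Psi(\epsilon,1)$ is closely related to the Hellinger distance that governs the detection of sparse mixtures [5].

**Learning Halfspaces with Random Classification Noise.** The rate $\widetilde O(1/(\gamma^2\epsilon^2))$ was obtained independently in [1] and [6]. The latter also tracks the noise rate, and proves an SQ lower bound of about $1/(\gamma^{1/2}\epsilon^2)$ for hard labels with noise rate $1/3$. We borrow its idea of a rare positive class. The analysis of our first algorithm is the perceptron argument of [1] with a different update.

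**Learning with Bounded Memory.** Raz [7] proved that learning parities needs quadratic memory or exponentially many samples. Extensions cover label noise [8, 9, 10] and several passes [11]. Tradeoffs are also known for sparse linear classifiers [12] and for one-pass non-Gaussian component analysis [13]. To our knowledge, none of these determines the tradeoff for noisy margin halfspaces or its dependence on soft labels.

Our proof uses hidden-direction moment matching [14] and a decomposition by degree modeled on that of Forbes and Kelley [15]. Its main new step is a bound on one degree of the likelihood ratio (Lemma C.2). That step counts sets by short fingerprints, in the style of Kleitman and Winston [16].

## 3 Distillation from a Soft Teacher

Examples $x$ come from an unknown distribution on the unit ball. The ground truth is $g(x)=\mathbf 1\{w^*\cdot x>0\}$, where $\|w^*\|_2=1$ and $|w^*\cdot x|\ge\gamma$ almost surely. Throughout, $\gamma,\epsilon\le1/2$. A learner *succeeds* if, on every such instance, it outputs with probability at least 99% a classifier $h$ with $\mathbf P[h(x)\ne g(x)]\le\epsilon$.

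**Definition 3.1 (Soft Teacher).** A teacher is a pair of distributions $(P_0,P_1)$ on an arbitrary space, with densities $p_0,p_1$ known to the learner. The learner receives independent pairs $(x,s)$, where $s\sim P_{g(x)}$ given $x$. The teacher has *advantage* $\beta$ if $\mathrm{TV}(P_0,P_1)\ge\beta$.

For example, $s$ may be a label together with a confidence $\alpha\ge1/2$. Here $\alpha$ is independent of the student's features, and the label is correct with probability $\alpha$.

**Definition 3.2 (Worth).** Let $\Lambda_i=p_i/p_{1-i}\in[0,\infty]$. For $R\ge1$, let $\psi_R(u)=u$ if $u<1/R$ and $\psi_R(u)=1$ otherwise. Define
$$\Psi_i(\epsilon,R)=\mathbf E_{s\sim P_i}\big[\psi_R(\epsilon\Lambda_i(s))\big],\qquad \Psi=\min(\Psi_0,\Psi_1).$$

The worth is nondecreasing in $\epsilon$ and $R$. It is at least $\epsilon/4$, because $P_i[\Lambda_i<1/2]\le1/2$.

**Learners with Bounded Memory.** A $p$-pass learner with $M$ bits reads the same $n$ examples $p$ times in the same order. After each example it is in one of $2^M$ states, and its output is a function of the final state. Transitions are arbitrary measurable maps that may depend on time. Randomness is free.

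**Training the Student.** For $i\in\{0,1\}$ put
$$q_i=\frac{\epsilon\Lambda_i}{1+\epsilon\Lambda_i},\qquad \Delta_i=\mathbf E_{P_i}q_i-\mathbf E_{P_{1-i}}q_i,\qquad e_i=\frac{q_i-\mathbf E_{P_{1-i}}q_i}{\Delta_i}.$$
Then $e_i(s)$ is an unbiased estimate of $\mathbf 1\{g(x)=i\}$.

> **Algorithm 1.** Start from $w=0$. On example $(x,s)$, add $e_1(s)x$ to $w$ if $w\cdot x\le0$, and subtract $e_0(s)x$ otherwise. Output one of the first $n$ iterates, chosen uniformly at random.

Up to centering and scaling, this is the gradient step for the forward loss $-\log(fp_1(s)+(1-f)p_0(s))$, with the student's odds of being wrong held at $\epsilon$.

## 4 The Sample–Memory Tradeoff for Linear Students

**Theorem 4.1 (Efficient Distillation).** For every teacher with advantage $\beta$, Algorithm 1 succeeds in any dimension with
$$n=O\Big(\frac1{\beta^2\gamma^2\epsilon\,\Psi(\epsilon,1)}\Big).$$
In dimension at most $\gamma^{-2}$ it can be implemented with $\widetilde O(\gamma^{-2})$ bits.

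**Theorem 4.2 (Using More Memory).** Let the teacher have constant advantage, the dimension be at most $\gamma^{-2}$, and $R\ge1$. Some one-pass learner succeeds with $\widetilde O(\gamma^{-4}R)$ bits and $\widetilde O\big(1/(\gamma^2\epsilon\,\Psi(\epsilon,R))\big)$ examples. It uses exhaustive search and outputs a combination of $O(\log(1/\epsilon))$ halfspaces.

**Theorem 4.3 (Optimality).** Fix $A\ge1$ and $c\in(0,1]$, and let $\gamma$ be small enough in terms of $A,c$. Let $\gamma^A\le\epsilon\le1/100$ and $R\ge1$. For every teacher, a learner that succeeds in dimension $\lfloor\gamma^{-2}\rfloor$ with at most $\sqrt{\log(1/\gamma)}$ passes and at most $\gamma^{-4+c}R$ bits needs
$$n\ge\frac{\gamma^{c}}{\gamma^2\epsilon\,\Psi(\epsilon,R)}.$$

The oracle $\mathrm{VSTAT}(n)$ of [17] models $n$ samples. It answers a $[0,1]$-valued query of mean $\mu$ to within $\max(1/n,\sqrt{\mu(1-\mu)/n})$.

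**Theorem 4.4 (SQ Optimality).** Let $A,c,\gamma,\epsilon$ and the dimension be as in Theorem 4.3. For every teacher, a successful learner making at most $\exp(\gamma^{-c/2}/2)$ queries to $\mathrm{VSTAT}(n)$ needs $n\ge\gamma^{c}/(\gamma^2\epsilon\,\Psi(\epsilon,1))$.

The proofs are in Appendices B–E. Evaluating $\Psi$ gives the following rates, up to the slack in the theorems.

| Teacher | Examples with $\gamma^{-2}$ to $\gamma^{-4}$ bits | Examples with $\gamma^{-4}R$ bits, $1\le R<1/\epsilon$ |
|---|---|---|
| Hard labels with error $\eta\in[\epsilon,1/3]$ | $\eta/(\gamma^2\epsilon^2)$ | unchanged for $R<\eta/\epsilon$; $1/(\gamma^2\epsilon)$ for $R\ge2\eta/\epsilon$ |
| $\mathbf P[\alpha\ge1-u]\asymp u^\kappa$, $0<\kappa<1$ | $1/(\gamma^2\epsilon^{1+\kappa})$ | $1/(\gamma^2\epsilon^{1+\kappa}R^\kappa)$ |
| $\mathbf P[\alpha\ge1-\epsilon]=\Omega(1)$ | $1/(\gamma^2\epsilon)$ | $1/(\gamma^2\epsilon)$ |

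All three teachers can have the same top-1 accuracy.

**Remark 4.5 (The Question of [1]).** In the range of Theorem 4.3, a small-memory learner can reach the statistical limit exactly when $\Psi(\epsilon,1)\ge\gamma^{o(1)}$, up to the stated slack. For hard labels with constant noise, any polynomial improvement on SLaM needs nearly $\gamma^{-4}/\epsilon$ bits. That is the size of an entire training set of optimal length.

## 5 Conclusion and Limitations

For a class-conditional teacher, one expectation determines the sample complexity at every memory size from $\widetilde O(\gamma^{-2})$ bits upward. It depends on the teacher's most confident outputs much more than on its accuracy.

The characterization covers binary labels and a known teacher law that depends on $x$ only through $g(x)$. The model of [1] also lets the accuracy vary with $x$. The hard-label lower bound applies to that model, but the upper bounds in terms of $\Psi$ do not. Many classes, more passes, and superpolynomially small $\epsilon$ are not treated here.

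## Appendix A: Notation and Standard Facts

$G$ and $\xi$ are standard Gaussians, and $h_k$ are the orthonormal Hermite polynomials. $C$ denotes an absolute constant that may change between occurrences. The notation $\widetilde O$ hides powers of $\log(1/(\beta\gamma\epsilon))$.

- **(F1)** For $\nu\in(1,2]$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_\nu$. The conjugate of a $\lambda$-strongly convex function is $1/\lambda$-smooth in the dual norm [18].
- **(F2)** For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt k+u)$, except with probability $2e^{-u^2/2}$ [19].
- **(F3)** For a uniform unit vector $v\in\mathbb R^d$, $\mathbf P[v_1\ge u]\le e^{-du^2/2}$.
- **(F4)** For $\epsilon\le1/100$, success in dimension $\lfloor\gamma^{-2}\rfloor$ needs $\Omega(1/(\gamma^2\epsilon))$ examples, even with clean labels. This follows from [20], because the standard basis is shattered with margin $\gamma$.

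## Appendix B: The Upper Bounds

For a set $B$ of examples, write $\mathrm{err}_B(w)=\mathbf P[x\in B,\ \mathbf 1\{w\cdot x>0\}\ne g(x)]$.

**Lemma B.1.** Start from $w=0$ and add $ux$ for each fresh example with $x\in B$. Suppose that
$$\mathbf E[u\mid x,\text{past}]=g(x)-\mathbf 1\{w\cdot x>0\},\qquad \mathbf E[u^2\mathbf 1_B\mid\text{past}]\le V(\epsilon+\mathrm{err}_B(w)).$$
If $\zeta\le1$ and $n\ge2V/(\zeta^2\gamma^2\epsilon)$, then a random one of the first $n$ iterates has expected $\mathrm{err}_B$ at most $\zeta\epsilon$.

*Proof.* Call that expectation $z\epsilon$. The expected update has inner product at least $\gamma\,\mathrm{err}_B(w)$ with $w^*$ and at most $0$ with $w$. After $n$ steps, therefore, $\mathbf E[w\cdot w^*]\ge\gamma nz\epsilon$ and $\mathbf E\|w\|_2^2\le Vn\epsilon(1+z)$. Cauchy–Schwarz gives $z^2/(1+z)\le\zeta^2/2$, so $z\le\zeta$. ∎

In dimension at most $\gamma^{-2}$, round each coordinate of each update, randomly and without bias, to a multiple of $\gamma\sqrt\epsilon$. The proof then holds with $V+1$ in place of $V$. The updates below are polynomially bounded, so $w$ takes $\widetilde O(\gamma^{-2})$ bits.

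**Lemma B.2.** For $\epsilon\le1$,
$$\mathrm{Var}_{P_0}e_1+\epsilon\,\mathrm{Var}_{P_1}e_1\le\epsilon/\Delta_1,\qquad \beta^2\Psi_1(\epsilon,1)/4\le\Delta_1\le1.$$
The same holds with the classes exchanged.

*Proof.* Draw the class $y$ with $\mathbf P[y=1]=\pi=\epsilon/(1+\epsilon)$, and then $s\sim P_y$. Then $q_1=\mathbf E[y\mid s]$, so
$$\mathrm{Var}\,q_1=\mathrm{Cov}(y,q_1)=\pi(1-\pi)\Delta_1.$$
The first claim follows from $\mathbf E\,\mathrm{Var}(q_1\mid y)\le\mathrm{Var}\,q_1$.

Next, $\mathbf E|q_1-\pi|\ge2\pi(1-\pi)\beta$, which gives $\Delta_1\ge2\pi\beta^2$. Hence
$$\Psi_1(\epsilon,1)/2\le\mathbf E_{P_1}q_1=\pi+(1-\pi)\Delta_1\le2\Delta_1/\beta^2.\qquad∎$$

*Proof of Theorem 4.1.* Let $\Delta=\min_i\Delta_i$. By Lemma B.2, the update coefficient has second moment at most $\epsilon/\Delta$ when the prediction is right, and at most $2/\Delta$ when it is wrong. Apply Lemma B.1 with $V=2/\Delta$ and $\zeta=1/100$, then Markov's inequality. ∎

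*Proof of Theorem 4.2.* Round examples and weights toward zero, to multiples of $\gamma^2/4$. This gives a class $\mathcal F$ of classifiers that contains $g$, with $\log|\mathcal F|=\widetilde O(\gamma^{-2})$. A rounded example takes $\widetilde O(\gamma^{-2})$ bits.

The learner works in rounds $\epsilon'=1,\frac12,\frac14,\dots$ while $\epsilon'>\epsilon$. Each round uses fresh examples to turn a classifier $h$ of error at most $\epsilon'$ into one of error at most $\epsilon'/2$. Each step below is run with failure probability $1/(C\log(2/\epsilon))$, at a polylogarithmic cost.

By symmetry it suffices to reach error $\epsilon'/4$ on $B=\{h=0\}$, where the positive examples have mass at most $\epsilon'$. Let
$$T=\{s:\Lambda_1(s)\ge\max(1,1/(\epsilon'R))\},\qquad a=P_1(T),\qquad b=P_0(T).$$
Then $b\le\epsilon'Ra$ and $\Psi_1(\epsilon',R)\le\Psi_1(\epsilon',1)+a/\beta$. Also $a-b\ge\beta a$. Indeed, this holds for the threshold $1$, and the ratio $b/a=\mathbf E_{P_1}[1/\Lambda_1\mid T]$ does not increase with the threshold.

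*Case 1: $\Psi_1(\epsilon',1)\ge\Psi_1(\epsilon',R)/2$.* Apply Lemma B.1 on $B$ with $u=e_1(s)-\mathbf 1\{w\cdot x>0\}$, where $e_1$ is defined using $\epsilon'$. Lemma B.2 allows $V=1/\Delta_1$.

*Case 2: $a\ge\beta\Psi_1(\epsilon',R)/2$.* We first use memory to locate the mistakes. Read $\widetilde O(1/(\gamma^2\epsilon'a))$ examples. Store each $x\in B$ in list 1 if $s\in T$, and independently in list 0 with probability $b$. The expected number stored is $\widetilde O(R\gamma^{-2})$. Abort if that bound is exceeded by a large logarithmic factor.

For $f\in\mathcal F$, let $N_i(f)$ be the fraction of the examples read that are in list $i$ and have $f=1$. The means are
$$\mu_0(f)=b\,\mathbf P[B,f=1],\qquad \mu_1(f)=\mu_0(f)+(a-b)\,\mathbf P[B,f=1,g=1].$$
Bernstein's inequality and a union bound give $|N_i-\mu_i|\le\beta(\mu_i+\epsilon'a)/1000$ for all $f$ and $i$.

Choose $f$ maximizing $N_1-N_0$ subject to $N_0\le2\epsilon'a$. The function $g$ is feasible, and every feasible $f$ has $\mu_0\le3\epsilon'a$ and $\mu_1\le4\epsilon'a$. Comparing $f$ with $g$ gives $\mathbf P[B,f=0,g=1]\le\epsilon'/50$. Predict $0$ on $B\cap\{f=0\}$.

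On $B\cap\{f=1\}$, apply Lemma B.1 with
$$u=\frac{\mathbf 1_T(s)-b}{a-b}-\mathbf 1\{w\cdot x>0\}.$$
The variance of $u$ given $x$, integrated over this region, is at most $(\mu_0(f)+\epsilon'a)/(a-b)^2\le4\epsilon'/(\beta^2a)$. So $V=4/(\beta^2a)$ is allowed, and we fit to error $\epsilon'/8$.

Either case uses $\widetilde O(1/(\gamma^2\epsilon'\Psi(\epsilon',R)))$ examples. Monotonicity of $\Psi$ bounds the sum over rounds. ∎

## Appendix C: Bounded Memory and Matched Moments

Fix $A\ge1$ and $c_0\in(0,1/20]$, and let $\delta=d^{-c_0}$. The integer $D$ is a sufficiently large constant depending on $A,c_0$, and $d$ is large in terms of all three. Let $n\le d^A$ and $d^{-A}\le\tau\le\delta^5$.

Let $\chi_0(z,s)$ satisfy, for every $s$,
$$-1\le\chi_0\le20,\qquad \mathbf E[\chi_0(G,s)G^k]=0\ \ (0\le k\le D),\qquad \mathbf E[\chi_0(G,s)^2]\le\tau.\tag{1}$$
Its smoothing $\chi(z,s)=\mathbf E_\xi\,\chi_0(\sqrt{1-\delta}\,z+\sqrt\delta\,\xi,s)$ also satisfies (1).

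Under the *null law*, $x\sim N(0,I_d)$, and $s$ is independent of $x$ with any fixed distribution. Let $\Omega=((x_j,s_j))_{j\le n}$ be null examples, and let $v\sim N(0,I_d/d)$ be independent of them. Expectations and norms in this appendix refer to this law.

Let $\mathcal V=\{v:|\|v\|_2^2-1|\le\delta\}$. For $v\in\mathcal V$, let $Q_v$ have density $(1+\chi(v\cdot x,s))/N_v$ with respect to the null law. For $|u|\le\delta$ we have $|\mathbf E\,h_k(\sqrt{1+u}\,G)|\le\delta^{k/2}$. So (1) gives
$$|N_v-1|\le40\,\delta^{D/2}\le1/(2n).\tag{2}$$

**Theorem C.1.** Let $W$ be the final state of a deterministic algorithm with $p\le\sqrt{\log d}$ passes and $M\le\delta^{19}d^2/\tau$ bits. Assign to each state $w$ a set $E_w\subseteq\mathcal V$ with $\mathbf P[v\in E_w]\le e^{-d/10}$. Then
$$\mathbf E_v\big[\mathbf 1_{\mathcal V}\,Q_v^n[v\in E_W]\big]\le e^{-\delta^7d}.$$

Write $\chi_U=\prod_{j\in U}\chi(v\cdot x_j,s_j)$. The main step bounds a single degree, for any short summary of the data.

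**Lemma C.2 (Level Inequality).** Let $W$ be any function of $\Omega$ with at most $M'\le\delta^{18}d^2/\tau$ bits. Let $\mathcal U$ be a fixed family of $K$-subsets of $[n]$, where $\delta^9d\le K\le\delta^6d$. Then
$$\Big\|\mathbf E\Big[\sum_{U\in\mathcal U}\chi_U\,\Big|\,v,W\Big]\Big\|_2\le e^{-K}.$$

### C.1 Proof of the Level Inequality

We may assume $n\ge K$. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $W$, with products $\chi'_U$. The squared norm equals
$$\mathbf E\sum_{U,U'\in\mathcal U}\langle\chi_U,\chi'_{U'}\rangle,\tag{3}$$
where the inner product is over $v$.

Let $\Gamma_{ji}=x_j\cdot x_i'/d$. Call a row or column of $\Gamma$ *heavy* if some $K$ of its entries have squares summing to more than $\delta^4$, and *light* otherwise. Put
$$K_1=\lceil300K/\delta^3\rceil,\qquad m=\lceil20(M'+2d)/(\delta^4d)\rceil.$$

**Claim 1.** Except with probability $e^{-\delta^2d/100}$, both of the following hold.

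(a) In each of $\Omega,\Omega'$, every set of at most $K_1$ vectors $x_j/\sqrt d$ has Gram matrix within $\delta$ of the identity in operator norm.

(b) There are at most $m$ heavy rows and at most $m$ heavy columns.

*Proof.* Both copies have the null law. By (F2), part (a) fails with probability at most $4(n+1)^{K_1}e^{-\delta^2d/72}$.

For (b), first suppose that the copies are independent, and fix $\Omega'$ satisfying (a). The rows are then independent. The sum of squares of $K$ given entries of a row is stochastically at most $2/d$ times a chi-square variable with $K$ degrees of freedom. So a row is heavy with probability at most
$$n^K2^{K/2}e^{-\delta^4d/8}\le e^{-\delta^4d/10}.$$
The probability of $m$ heavy rows is at most $(ne^{-\delta^4d/10})^m\le e^{-M'-2d}$. Columns are symmetric.

Values of $W$ with probability below $2^{-M'}e^{-d}$ have total probability at most $e^{-d}$. On the other values, the law of $(\Omega,\Omega')$ has density at most $2^{M'}e^d$ with respect to independent copies. So (b) adds at most $3e^{-d}$ to the failure probability. ∎

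Fix $\Omega,\Omega'$ satisfying (a) and (b), and let $\rho=c_0/(2A)$. Call a $K$-set $U$ of rows *good* if it contains a set $T$ with $|T|\ge\rho K$ such that $\|\Gamma_{T,U'}\|_{\rm op}\le\delta$ for every $K$-set $U'$ of columns. Otherwise call it *bad*. Define good and bad sets of columns symmetrically.

**Claim 2.** There are at most $(C(1+m/K)/\delta^4)^K$ bad sets of rows, and likewise of columns.

*Proof.* Let $\nu=1+1/\log n$ and $\|b\|_*^2=\|b\|_2^2+\|b\|_\nu^2/K$. Let $\|\cdot\|$ be the dual norm. A $K$-sparse vector has $\|b\|_*\le\sqrt2\|b\|_2$.

Conversely, sort the coordinates of any $b$ by magnitude and split them into blocks of size $K$. The Euclidean norms of the blocks sum to at most $\|b\|_2+\|b\|_1/\sqrt K\le3\|b\|_*$. Hence a light row $\Gamma_j$ has $\|\Gamma_j\|\le3\delta^2$.

By (a), submatrices with at most $K_1$ rows and $K$ columns have operator norm at most 2. The same splitting gives
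$$\sum_{j\in I}(b\cdot\Gamma_j)^2\le36\qquad\text{whenever }\|b\|_*\le1,\ |I|\le K_1.\tag{4}$$

By (F1), $\frac12\|\cdot\|_*^2$ is $(1/\log n)$-strongly convex with respect to $\|\cdot\|_*$. Therefore
$$\|y+y'\|^2\le\|y\|^2+2\|y\|\,b(y)\cdot y'+\|y'\|^2\log n,\tag{5}$$
where $b(y)$ is the gradient of the norm, $b(0)=0$, and $\|b(y)\|_*\le1$.

Call a set $I$ of $r$ light rows, $1\le r\le K$, *aligned* if there are signs $\sigma_j$ and a vector $b$ with $\|b\|_*\le1$ such that
$$\sigma_j\,b\cdot\Gamma_j\ge\mu:=\sqrt{\delta^3/r}\qquad\text{for all }j\in I.$$

To count aligned sets, run a perceptron on $I$. Start from $y_0=0$. While some $j\in I$ has $\sigma_j\,b(y_i)\cdot\Gamma_j\le\mu/2$, set $y_{i+1}=y_i+\sigma_j\Gamma_j$.

Put $S=9\delta^4\log n$. By (5), $\|y_{i+1}\|^2\le\|y_i\|^2+\mu\|y_i\|+S$, so by induction $\|y_i\|\le2S/\mu+3\mu i/4$. Also $\|y_i\|\ge b\cdot y_i\ge\mu i$. The process therefore stops within $8S/\mu^2=72\delta r\log n$ steps. Its final vector $y$ has at most $(2n+1)^{72\delta r\log n}\le2^r$ possible values.

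At termination, $I\subseteq\{j:|b(y)\cdot\Gamma_j|>\mu/2\}$. By (4), this set has at most $144r/\delta^3$ elements. So the number of aligned sets of size $r$ is at most
$$2^r(144e/\delta^3)^r\le(800/\delta^3)^r.$$

Given $U$, delete its heavy rows, and then delete aligned subsets until none remains. Call the remainder $T$. For $\|b\|_*\le1$, the $r$-th largest value of $(b\cdot\Gamma_j)^2$ on $T$ is below $\delta^3/r$. Thus for every $U'$,
$$\|\Gamma_{T,U'}\|_{\rm op}^2\le2\delta^3(1+\log K)\le\delta^2.$$

If $U$ is bad, then $|T|<\rho K$. There are at most $\binom{m+K}K\le(e(1+m/K))^K$ choices for its heavy part. There are at most $2^K(800/\delta^3)^K$ choices for the sequence of aligned sets, and at most $(n+1)^{\rho K}\le\delta^{-K}$ for $T$. Multiplying proves the claim. ∎

**Claim 3.** If $U$ or $U'$ is good, then $|\langle\chi_U,\chi'_{U'}\rangle|\le(400\,d^{-10A})^K$. Within one copy, every $K$-set $U$ satisfies $\sum_{|U'|=K}|\langle\chi_U,\chi_{U'}\rangle|\le2(9\tau)^K$.

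*Proof.* Put $a=3\delta$ and $\tilde f(y)=\mathbf Ef(\sqrt a\,y+\sqrt{1-a}\,G)$. Let $f$ satisfy (1). Mehler's formula gives $\sum_k4^{-k}h_k(y)^2\le2e^{y^2/5}$. So Cauchy–Schwarz gives
$$|\tilde f(y)|=\Big|\sum_{k>D}\hat f_k\,a^{k/2}h_k(y)\Big|\le40(4a)^{D/2}e^{y^2/8}\le\frac{\lambda}{\sqrt2}\,e^{y^2/8},\qquad\lambda:=d^{-10A/\rho},\tag{6}$$
for $D$ large enough.

The density of $N(\sqrt a\,y,1-a)$ relative to $N(0,1)$ at $z$ is at most $2e^{y^2/8+8az^2}$. Splitting at $z^2=1/(8a)$ and using $\tau\ge d^{-A}$ gives
$$\widetilde{f^2}(y)\le6\tau\,e^{y^2/8}.\tag{7}$$

Now let $Z\sim N(0,\Sigma)$, and let $I_T$ be the coordinate projection onto a set $T$. Suppose that
$$\Sigma\succeq(1-a)I_T,\qquad\Sigma_{TT}\preceq(1+a)I.\tag{8}$$
Then $Z=Z'+\sqrt{1-a}\,G_T$, where $G_T$ is an independent standard Gaussian vector on $T$. The vector $Y=Z'_T/\sqrt a$ has covariance at most $2I$, so $\mathbf Ee^{\|Y\|_2^2/8}\le2^{|T|/2}$.

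Integrate over $G_T$ first. By (6) and (7), $|\mathbf E\prod_if_i(Z_i)|$ is at most a product with the following factors:

- $\lambda$ for each $i\in T$ where $f_i$ satisfies (1);
- $9\tau$ for each $i\in T$ where $f_i$ is the square of such a function;
- $\sup|f_i|$ for each $i\notin T$.

For the first assertion, suppose $U$ is good with witness $T$. For the $2K$ examples involved, take $Z_i=\sqrt{1-\delta}\,v\cdot x_i+\sqrt\delta\,\xi_i$ with independent $\xi_i$, and $f_i=\chi_0(\cdot,s_i)$. Then
$$\|\Sigma_{TT}-I\|_{\rm op}\le\delta,\qquad\|\Sigma_{T,T^c}\|_{\rm op}^2\le2\delta^2,\qquad\Sigma_{T^cT^c}\succeq\delta I.$$
The Schur complement on $T$ is at least $(1-3\delta)I$, so (8) holds. The inner product is at most $20^{2K}\lambda^{\rho K}$ in absolute value.

For the second assertion, take $T=U\cup U'$ and $Z_i=v\cdot x_i$. Use $\chi^2$ on $U\cap U'$ and $\chi$ elsewhere. Property (a) gives (8). Summing over $i=|U\setminus U'|$ gives at most $\sum_i n^{2i}\lambda^{2i}(9\tau)^{K-i}\le2(9\tau)^K$. ∎

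We can now bound (3). Pairs with a good member contribute at most $d^{-K}$ in total. By Claims 2 and 3,
$$\Big\|\sum_{U\in\mathcal U\text{ bad}}\chi_U\Big\|_{L^2(v)}^2\le\big(C\tau(1+m/K)/\delta^4\big)^K\le(C\delta)^K.$$
Here we used $m/K\le1+20M'/(\delta^{13}d^2)$, $\tau\le\delta^5$ and $\tau M'\le\delta^{18}d^2$. The same bound holds for $\Omega'$. By Cauchy–Schwarz, pairs of bad sets contribute at most $(C\delta)^K$.

The failure event of Claim 1 contributes at most $(20n)^{2K}e^{-\delta^2d/100}\le e^{-3K}$. The total is at most $e^{-2K}$, which proves Lemma C.2. ∎

### C.2 Proof of Theorem C.1

For $J\subseteq[n]$, let $L_J=\prod_{j\in J}(1+\chi(v\cdot x_j,s_j))\ge0$. Put
$$\ell=\log(20d^A),\qquad b_r=\delta^6d/(5\ell)^r,\qquad M_r=(2p)^{p-r}M.$$
Since $p\le\sqrt{\log d}$, we have $b_p\ge2\delta^7d$ and $M_0\le M/\delta$.

**Claim 4.** Let $W$ be the final state of an $r$-pass algorithm with $M_r$ bits, where $0\le r\le p$. For every $J$,
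$$\mathbf 1_{\mathcal V}\,\mathbf E[L_J\mid v,W]=Y'+Y'',\qquad\text{with}\quad\|Y'\|_2\le e^{\delta^8d},\quad\|Y''\|_1\le e^{-b_r}.$$

*Proof.* For $r=0$ the state is constant, and (2) allows $Y''=0$.

For $r\ge1$, let $K=\lfloor b_{r-1}/(2\ell)\rfloor$. Expand $L_J$, and group the sets of size at least $K$ by their $K$-th smallest element:
$$L_J=\sum_{U\subseteq J,\,|U|<K}\chi_U+\sum_{j\in J}H_j\,L_{J\cap(j,n]},\qquad H_j=\sum_{\substack{U\subseteq J,\ |U|=K\\ \max U=j}}\chi_U.$$
Let $Y'$ and $Y''$ be $\mathbf 1_{\mathcal V}$ times the conditional expectations of the two sums.

In $Y'$, each degree $k<\delta^9d$ contributes at most $e^{\ell k}$ to the norm. Each higher degree contributes at most 1, by Lemma C.2. So $\|Y'\|_2\le e^{\delta^8d}$.

To bound $Y''$, fix $j$. Let $\Pi$ record the states after examples $j$ and $n$ in each of the first $r-1$ passes. Let $\Pi'$ also record the state after example $j$ in pass $r$. Both have at most $M_{r-1}$ bits. Moreover, $\Pi$ is the final state of an $(r-1)$-pass algorithm with $M_{r-1}$ bits.

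Fixing $\Pi'$ imposes one condition on $\Omega_{\le j}$ and a separate condition on $\Omega_{>j}$. The second condition depends only on $\Pi$. So the two parts remain independent given $\Pi'$, and the conditional law of $\Omega_{>j}$ depends only on $\Pi$.

The state $W$ is a function of $(\Pi',\Omega_{>j})$. By Jensen's inequality, the $j$-th term of $Y''$ has $L^1$ norm at most
$$\mathbf E\Big[\big|\mathbf E[H_j\mid v,\Pi']\big|\cdot\mathbf 1_{\mathcal V}\,\mathbf E[L_{J\cap(j,n]}\mid v,\Pi]\Big].$$
The first factor has $L^2$ norm at most $e^{-K}$ by Lemma C.2, and it is bounded by $e^{\ell K}$. Split the second factor by the induction hypothesis. This gives
$$\|Y''\|_1\le n\big(e^{\delta^8d-K}+e^{\ell K-b_{r-1}}\big)\le e^{-b_r}.\qquad∎$$

Apply the claim with $r=p$ and $J=[n]$. By (2) and Cauchy–Schwarz, the probability in Theorem C.1 is at most
$$2\big(e^{\delta^8d}e^{-d/20}+e^{-b_p}\big)\le e^{-\delta^7d}.\qquad∎$$

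## Appendix D: Proof of Theorem 4.3

Exchanging the classes if necessary, assume $\Psi(\epsilon,R)=\Psi_1(\epsilon,R)$, and write $\Lambda=\Lambda_1$. Put
$$d=\lfloor\gamma^{-2}/\log^2(1/\gamma)\rfloor,\qquad c_0=c/50,\qquad\delta=d^{-c_0},\qquad t=\min(1/R,\delta^6).$$

Suppose first that $t<\epsilon/2$. Either $R>2/\epsilon$ and $\Psi\ge1/2$, or $\Psi\ge\epsilon/4>\delta^6/2$. In both cases (F4) proves the theorem. So assume $t\ge\epsilon/2$.

Suppose a learner violates the theorem. Then $n\le d^{A+2}$. We use Appendix C with $A+2$ in place of $A$. Below, $L$ denotes a fixed power of $\log d$ that may grow between occurrences.

**The Instance.** The positive class has probability about $10\epsilon$. It is placed in a region of Gaussian measure $t$, chosen to suit the learner's memory. The negative class avoids that region but still matches Gaussian moments.

Define $\theta_0<\theta_1$ by $\mathbf P[G\ge\theta_0]=2t$ and $\mathbf P[G\ge\theta_1]=t$. Then $\theta_1=O(\sqrt{\log d})$, and Mills' inequality gives $\theta_1-\theta_0\ge1/(4\theta_0)$.

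For a function $f$, let $k[f]$ vanish outside $[-1,1]$ and be a polynomial of degree at most $D$ on $[-1,1]$. Choose it to have the same Gaussian moments as $f-1$ up to degree $D$. It solves a fixed nonsingular linear system, so its supremum is $O_D(1)$ times the largest of those moments in absolute value. Set
$$f_0=\mathbf 1\{z<\theta_0\}-k[\mathbf 1\{z<\theta_0\}],\qquad f_1=\mathbf 1\{z\ge\theta_1\}/t.$$
The correction in $f_0$ is bounded by $Lt$, and $|k[f_1]|\le L$. Both $f_0$ and $f_1-k[f_1]$ have the same Gaussian moments as the constant 1 up to degree $D$.

Let $\pi=10\epsilon$. For $v\in\mathcal V$, put $Z_v=\sqrt{1-\delta}\,v\cdot x+\sqrt\delta\,\xi$. Define $\mathcal P_v$ as follows. Weight the standard Gaussian law of $(x,\xi)$ by $(1-\pi)f_0(Z_v)$ for class 0 and by $\pi f_1(Z_v)$ for class 1. Normalize, and draw $s$ from the teacher given the class. Since $\mathrm{Var}\,Z_v=1\pm\delta$, its tails at $\theta_0,\theta_1$ are $(1+o(1))$ times the standard ones. The normalizer is $1+o(1)$.

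Let $\mathcal D_v$ be $\mathcal P_v$ conditioned on $\|x\|_2^2\le4d$ and $\sqrt\delta\,|\xi|\le(\theta_1-\theta_0)/4$. This removes mass $d^{-\omega(1)}$ and preserves the teacher's law given $x$ and the class.

Under $\mathcal D_v$, the class is given by the sign of $\sqrt{1-\delta}\,v\cdot x-(\theta_0+\theta_1)/2$. This quantity has absolute value at least $1/(16\theta_0)$. The embedding
$$x\mapsto\big(x/(2\sqrt d),\,1\big)/\sqrt2\tag{9}$$
therefore gives a valid instance with margin at least $1/(64\theta_0\sqrt d)\ge\gamma$.

**Claim 5.** For each classifier $h$, the set of $v\in\mathcal V$ for which $h$ has error at most $\epsilon$ on $\mathcal D_v$ has probability at most $e^{-d/10}$.

*Proof.* For such $v$, the error under $\mathcal P_v$ is at most $2\epsilon$. For standard Gaussian $(x,\xi)$, the errors on the two classes give
$$\mathbf P[h=1,\ Z_v\ge\theta_1]\ge t/2,\qquad\mathbf P[h=1]\le5\epsilon+3t\le13t.$$
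If $v,v'$ make an angle of at least $60^\circ$, then $\mathbf P[Z_v+Z_{v'}\ge2\theta_1]\le t^{4/3-o(1)}$. By inclusion–exclusion, the set cannot contain 27 vectors with all pairwise angles at least $60^\circ$. It is therefore covered by 26 cones, each of probability at most $e^{-d/8}$ by (F3). ∎

**Comparison with Matched Moments.** Let the null law of $s$ be $\bar P=(1-\pi)P_0+\pi P_1$, and put $q=\pi\Lambda/(\pi\Lambda+1-\pi)$. Before normalization, $(x,\xi,s)$ has density $F_s(Z_v)$ under $\mathcal P_v$, where $F_s=(1-q)f_0+qf_1$. Define
$$\tilde F_s=\begin{cases}F_s-q\,k[f_1]&\text{if }\epsilon\Lambda(s)<t,\\ 1&\text{otherwise.}\end{cases}$$

In the first case $q\le20\epsilon\Lambda<20t$. Hence $0\le\tilde F_s\le20$, and $|\tilde F_s-1|\le Lt$ below $\theta_0$. So $\chi_0(z,s)=\tilde F_s(z)-1$ satisfies (1) with $\tau=1000t$. Let $Q_v$ be the corresponding law from Appendix C.

**Claim 6.** For $v\in\mathcal V$, the laws of $(x,s)$ satisfy $\mathrm{KL}(\mathcal P_v\|Q_v)\le L\delta^{-6}\epsilon\,\Psi(\epsilon,R)$.

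*Proof.* Let $\phi(a,b)=a\log(a/b)-a+b$, so that $0\le\phi(a,b)\le(a-b)^2/b$. For two finite measures, the integral of $\phi$ is at least the mass of the first times the KL divergence of their normalizations. By data processing, it suffices to bound $\mathbf E\,\phi(F_s(Z_v),\tilde F_s(Z_v))$.

If $\epsilon\Lambda<t$, the functions differ only on $[-1,1]$, where $\tilde F_s\ge1/2$. So $\phi\le Lq^2$.

If $\epsilon\Lambda\ge t$, then $q\ge t$, and convexity gives
$$\mathbf E\,\phi(F_s,1)\le\mathbf E(f_0-1)^2+q\,\mathbf E\,\phi(f_1,1)\le4t+q\big(2\log(1/t)+1\big)\le Lq.$$

Average over $s$ using $q\,d\bar P=\pi\,dP_1$. The result is at most $L\epsilon\,\Psi_1(\epsilon,1/t)$. Finally, $\psi_{1/t}\le\delta^{-6}\psi_R$. ∎

**Finishing the Proof.** Draw $v$ conditioned on $\mathcal V$, which has probability at least $1/2$. Fix the learner's randomness so that its average success probability on $\mathcal D_v$ is at least 99%. Let $E$ be the event that its output has error at most $\epsilon$ on $\mathcal D_v$.

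With examples from $\mathcal P_v$, the event $E$ has probability at least $0.98$. The learner has $M\le\gamma^{-4+c}R\le\delta^{19}d^2/\tau$ bits. So with examples from $Q_v$, Theorem C.1 and Claim 5 bound the probability of $E$ by $2e^{-\delta^7d}$. Data processing now forces
$$n\,\mathbf E_v\,\mathrm{KL}(\mathcal P_v\|Q_v)\ge\delta^7d/2.$$
By Claim 6, the left side is at most $L\delta^{-6}\gamma^{-2+c}$. This is $o(\delta^7d)$, because $\delta^{13}\ge\gamma^{0.52c}$. The contradiction proves the theorem. ∎

## Appendix E: Proof of Theorem 4.4

Assume $\Psi(\epsilon,1)=\Psi_1(\epsilon,1)$, and suppose that $n$ is below the stated bound. Keep $d,\pi,q$ and the null law from Appendix D. Put $\theta=\log d$ and $r=\gamma^{-c/2}$.

For a uniform unit vector $v$, let class 0 be $N(0,I)$. Let class 1 be $N(\theta v,I)$, with probability $\pi$. Condition on $\|x\|_2^2\le4d$ and on $v\cdot x$ being within $\theta/4$ of its class mean. This removes mass $d^{-\omega(1)}$, and (9) gives a valid instance. Write $\mathcal L_v=e^{\theta v\cdot x-\theta^2/2}$.

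**Claim 7.** Fix $u\in L^2(N(0,I))$. Except with probability $4e^{-r}$ over $v$,
$$|\langle u,\mathcal L_v-1\rangle|\le4\theta^2\sqrt{r/d}\,\|u\|_2.$$

*Proof.* Write $\mathcal L_v-1=\theta\,v\cdot x+H_v$. By (F3), the linear part contributes at most $\theta\sqrt{2r/d}\,\|u\|_2$, except with probability $2e^{-r}$.

Suppose $\langle u,H_v\rangle>3\theta^2\sqrt{r/d}\,\|u\|_2$ on a set $B$ of probability at least $e^{-r}$. Draw $v,v'$ independently from $B$. We have $\langle H_v,H_{v'}\rangle=e^y-1-y$ with $y=\theta^2v\cdot v'$. By (F3), $|v\cdot v'|\le2\sqrt{r/d}$ except with probability $2e^{-r}$. Cauchy–Schwarz then gives
$$9\theta^4r/d\le\mathbf E\langle H_v,H_{v'}\rangle\le4\theta^4r/d+2e^{\theta^2-r},$$
which is false for large $d$. Apply the same argument to $-u$. ∎

Consider a query $f$ with null mean $\mu_0$ and true mean $\mu$, and let $\Delta=|\mu-\mu_0|$. Before conditioning, the difference of the means is $\langle u,\mathcal L_v-1\rangle$, where $u(x)=\mathbf E_{s\sim\bar P}[q(s)(f(x,s)-\mu_0)]$. Also
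$$\|u\|_2^2\le\mu_0(1-\mu_0)\,\mathbf E_{\bar P}\,q^2\le200\,\mu_0(1-\mu_0)\,\epsilon\,\Psi(\epsilon,1).$$

If $\mu_0$ is not a legal answer, then $\Delta>1/n$ and $\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le2n\Delta^2$. Outside the exceptional set of Claim 7, this implies
$$\Delta\le C\theta^2\sqrt{rn\epsilon\,\Psi(\epsilon,1)/d}\;\Delta+d^{-\omega(1)}=o(\Delta),$$
a contradiction.

Fix the learner's randomness and answer every query with its null mean. By a union bound, all these answers are legal for a $1-o(1)$ fraction of $v$. The resulting output $h$ does not depend on $v$. Claim 7 with $u=h$ shows that, for most $v$, its probabilities of predicting 1 on the two classes differ by $o(1)$. Its error is then at least $(1-o(1))\pi>\epsilon$. ∎
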